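\documentclass[12pt]{article}
\usepackage{mathpazo,booktabs,natbib,amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Wm}{\mathcal{W}_{\mathrm{mon}}}
\newcommand{\Wd}{\mathcal{W}_{\mathrm{ded}}}
\newcommand{\Wa}{\mathcal{W}_{\mathrm{add}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Distributionally Robust Repeated Agency and Approximate Optimality of Deductibles among Monotone Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal hires a risk-neutral agent with limited liability for $n$ periods. The agent has private technologies and adjusts his effort to past output. The principal knows only a rectangular ambiguity set of type distributions. We prove that adding up per-period wages, subtracting one deductible, and flooring the result at zero guarantees at least $1/7$ of the payoff of the best monotone history-dependent contract, when both kinds of contract may be randomized. The constant holds for all horizons, finite output sets, technologies, and per-period ambiguity sets. Under an i.i.d.\ prior, no randomization is needed, and the contract has the affine form of Holmstr\"om and Milgrom with a floor. Without the deductible, the worst-case ratio is $\Theta(1/\log n)$. If the agent cannot adjust his effort, there is no constant guarantee even for two periods. We also go beyond monotone contracts, under a product prior with technologies learned period by period. There a simple account contract earns $1/6$ of the payoff of any contract whose expected incentive pay in each period is at most that period's expected output. This benchmark allows dismissal. It is without loss when output is binary and the most productive action is efficient.
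\end{abstract}

\section{Introduction}

A principal (she) contracts with an agent (he) for periods $j=1,\dots,n$. Both are risk neutral. The agent first learns his type $t=(A_1,\dots,A_n)$. The technology $A_j$ is a set of actions $(F,c)$, where $F$ is a distribution on the output set $Y_j\subset\mathbb{R}_+$ and $c$ is a cost. In period $j$, having seen $y_1,\dots,y_{j-1}$, he privately picks $(F_j,c_j)\in A_j$, and output $y_j\sim F_j$ is realized. At the end he is paid $w(y)\ge0$, where $y=(y_1,\dots,y_n)$. Writing $|y|=\sum_j y_j$, the two decision problems are
\begin{align}
\text{Principal's Problem:}\quad & z(\mathcal{W})=\sup_{\mu\in\Delta(\mathcal{W})}\ \inf_{G\in\G}\ \E_{w\sim\mu,\,t\sim G}\ \E\big[\,|y|-w(y)\,\big],\\
\text{Agent's Problem:}\quad & \max_{\text{adaptive strategies}}\ \E\Big[w(y)-\sum_j c_j\Big].
\end{align}
Here $\mathcal{W}$ is a contract family and $\G$ is an ambiguity set. The contract is drawn from $\mu$ independently of the type and announced before period 1.

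This is the distributionally robust formulation of \citet{Zhang}, with several periods and with lotteries over contracts. Zhang asks how to bound the loss of a simple contract family without solving for an optimal contract, and why positive results are more common in worst-case than in Bayesian models. We address both questions for repeated agency. An optimal contract may then depend on exponentially many output paths. We compare it with contracts of the form
\begin{equation}\label{eq:ded}
w(y)=\Big(\sum_{j=1}^n w_j(y_j)-D\Big)^+ .
\end{equation}
Piece rates, commissions above a quota, and debt all have this form.

\paragraph{On the Benchmark} Following \citet{Innes}, our main benchmark requires both parties' payoffs to be nondecreasing in output. Otherwise the agent could gain by discarding output, or by topping it up with his own money, before accounts are settled. This rules out dismissal after poor performance, which we treat in Section~\ref{sec:dismissal}. As in \citet{Zhang}, the principal does not offer menus.

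\paragraph{On Simplicity} Our results concern how periods are aggregated. The schedules $w_j$ cannot always be linear, since linear contracts have no constant guarantee even for $n=1$ \citep{DRT}. They can be taken linear when output is binary or only mean outputs are known (Corollary~\ref{cor:affine}).

\subsection{Relationship to the Literature}

Three papers are closest to ours. \citet{HM} show that an optimal contract in a stationary repeated problem is affine in the number of times each outcome occurs; see also \citet{HS}. Their argument uses exponential utility and unlimited liability, so that past earnings do not affect the continuation problem. Limited liability destroys that property. \citet{Zhang} bounds optimality gaps through the first-best surplus. In our model the first best can exceed the payoff of every monotone contract by an arbitrary factor, so a different upper bound is needed. \citet{BILW} prove that selling separately or as one bundle is a 6-approximation for an additive buyer with independent values, building on \citet{HN} and \citet{LY}. That theorem inspired ours. It has no hidden action, output noise, or limited liability, and our proof does not use its core--tail decomposition.

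For one period, linear contracts are optimal under several forms of worst-case uncertainty \citep{Carroll,DRT,WC,KPTTV,Zuo}. Their Bayesian guarantees depend on the size of the instance or on properties of the prior \citep{DRT,GSW,ADLT}. \citet{Laux} and \citet{STT} study the value of bundling tasks under limited liability.

For many periods, optimal contracts are described recursively through the agent's continuation value \citep{SS}, and under limited liability they often involve termination \citep{CH,DF}. Simple contracts are known to do well over long horizons \citep{Radner,Chassang}. Those guarantees have additive errors, which can exceed the entire optimal payoff at a given horizon. To our knowledge, no multiplicative guarantee uniform over horizons and technologies was known.

We borrow three proof ideas. Lemma~\ref{lem:scale} adapts the random price scaling of \citet{CTT}. The contracts in Section~\ref{sec:dismissal} adapt the bank account mechanisms of \citet{MPTZ} to moral hazard. Their analysis samples from the marginals of an adaptive policy, as in work on adaptivity gaps \citep{AN}.

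\subsection{Contributions}

\begin{enumerate}
\item A Universal Guarantee: Under rectangular ambiguity, lotteries over contracts \eqref{eq:ded} secure $1/7$ of the optimal payoff over monotone contracts. One-period problems alone determine that payoff within a factor of 7 (Theorem~\ref{thm:main}).
\item The Source of the Guarantee: The same constant holds in Bayesian and worst-case settings. It relies on the deductible (Proposition~\ref{prop:log}) and on the agent's ability to adjust (Proposition~\ref{prop:static}).
\item Contracts with Dismissal: Under a product prior with technologies learned period by period, fixed wages and an account from which the agent leases the operation secure $1/6$ of the payoff of every self-financing contract. With binary output and an efficient top action, they secure $1/6$ of the payoff of every limited-liability contract (Theorem~\ref{thm:account}).
\end{enumerate}

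\section{A Framework to Bound the Optimality Ratio under Rectangular Ambiguity}

We maintain four assumptions.

\begin{assumption}[Compactness]
Each $Y_j$ is finite and contains $0$. Each technology $A_j$ is a compact subset of $\Delta(Y_j)\times\mathbb{R}_+$. Type distributions are Borel for the Hausdorff metric.
\end{assumption}

\begin{assumption}[Null Action]
Every technology contains $(\delta_0,0)$, which yields zero output at zero cost.
\end{assumption}

\begin{assumption}[Tie-breaking]
Among his optimal strategies, the agent uses one that is best for the principal.
\end{assumption}

\begin{assumption}[Rectangularity]\label{as:rect}
There are nonempty sets $\G_j$ of distributions over period-$j$ technologies such that $\G$ contains every product $G_1\otimes\dots\otimes G_n$ with $G_j\in\G_j$. Under every $G\in\G$, the law of $A_j$ given $A_1,\dots,A_{j-1}$ lies in the convex hull $\conv\G_j$ almost surely.
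\end{assumption}

The sets $\G_j$ are arbitrary. Singletons give a Bayesian problem with independent periods. Sets of point masses give a purely robust problem.

\begin{definition}
The \emph{claim} of a contract $w$ is the principal's share $\pi(y)=|y|-w(y)$. The contract and its claim are \emph{monotone} if $\pi(0)=0$ and $0\le\pi(y')-\pi(y)\le|y'|-|y|$ whenever $y\le y'$ coordinatewise. The family of monotone contracts is $\Wm$. The set of monotone one-period claims on $Y_j$ is $Q_j$.
\end{definition}

The normalization $\pi(0)=0$ costs nothing, since subtracting $w(0)$ from a nondecreasing contract preserves incentives and limited liability. The set $Q_j$ is compact and convex.

\begin{definition}
A \emph{deductible contract} is a contract \eqref{eq:ded} with $D\ge0$ and each $w_j$ a monotone one-period contract. It is \emph{additive} if $D=0$. These families satisfy $\Wa\subseteq\Wd\subseteq\Wm$.
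\end{definition}

For any function $\pi$ of the outputs, let $U_t(\pi)$ be the maximum of $\E[|y|-\pi(y)-\sum_jc_j]$ over the strategies of type $t$. Let $V_t(\pi)$ be the largest value of $\E[\pi(y)]$ among maximizers. The one-period versions for a technology $A$ are $u_A(q)$ and $r_A(q)$. A distribution in the subscript denotes an average over types. Both $U_t$ and $u_A$ are convex, nonincreasing, and 1-Lipschitz in the supremum norm. By Berge's theorem, $U$ and $u$ are continuous in the type and claim, and $V$ and $r$ are upper semicontinuous. The expectations and maxima below therefore exist. We write $r^*_G=\max_{p\in Q_j}r_G(p)$.

\subsection{General Results}

For $d\ge0$, let $K_j(d)=\{(h,q,p)\in Q_j^3: h\le q\le h+d\}$. Define the \emph{score} of a triple and the \emph{index} of a period by
\[
\sigma_A(h,q,p)=u_A(h/25)-u_A(q)+\frac{r_A(p)}{e},\qquad
I_j(d)=\inf_{G_j\in\conv\G_j}\ \max_{k\in K_j(d)}\sigma_{G_j}(k).
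\]
Scores are nonnegative and bounded. In the contracts we build, $h$ is charged period by period, $q-h$ is collected through the deductible, and $p$ is a stand-alone claim. Set
\[
\widehat R=\frac5{24}\sup\Big\{d\ge0:\sum_jI_j(d)\ge\frac d6\Big\},\qquad
z^*=\inf_{G_j\in\conv\G_j}\ \max_{\pi\text{ monotone}}V_{G_1\otimes\dots\otimes G_n}(\pi).
\]
Thus $z^*$ is the payoff of a principal who is told the prior before she chooses a contract. The number $\widehat R$ involves only one-period problems.

\begin{theorem}\label{thm:main}
Under Assumptions 1--4,
\[
\widehat R/7\ \le\ z(\Wd)\ \le\ z(\Wm)\ \le\ z^*\ \le\ \widehat R .
\]
In particular, $z(\Wd)\ge z(\Wm)/7$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:lower}, and the second from $\Wd\subseteq\Wm$. For the third, a product of elements of the sets $\conv\G_j$ is a finite mixture of members of $\G$. No lottery can guarantee more than its payoff under such a mixture. For the fourth, suppose $z^*>0$, apply Lemma~\ref{lem:upper} with $R=z^*$, and take the infimum over each $G_j$ separately.
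\end{proof}

The first lemma converts a loss of the agent into a payoff of the principal. It applies to any number of periods, including one.

\begin{lemma}\label{lem:scale}
For every type $t$, claim $\pi$, and $\lambda\ge0$,
\begin{equation}\label{eq:sub}
U_t(\lambda\pi)\ge U_t(\pi)+(1-\lambda)V_t(\pi).
\end{equation}
Let $0<a\le1$, and let the claims $(\pi_\lambda)_{\lambda\in[a,1]}$ be Lipschitz in $\lambda$, with $\pi_{\lambda'}\le(\lambda'/\lambda)\pi_\lambda$ for $\lambda\le\lambda'$. Then
\begin{equation}\label{eq:path}
U_t(\pi_a)-U_t(\pi_1)\le\int_a^1V_t(\pi_\lambda)\,\frac{\mathrm{d}\lambda}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Under $\lambda\pi$ the agent can keep the strategy he uses under $\pi$, which gives \eqref{eq:sub}. It follows that $U_t(\pi_{\lambda'})\ge U_t(\pi_\lambda)-(\lambda'/\lambda-1)V_t(\pi_\lambda)$ for $\lambda\le\lambda'$. So the Lipschitz function $\lambda\mapsto U_t(\pi_\lambda)$ has derivative at least $-V_t(\pi_\lambda)/\lambda$ almost everywhere. Integrating gives \eqref{eq:path}.
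\end{proof}

If $h\le q$ are in $Q_j$, the path $h+\lambda(q-h)$ stays in $Q_j$ and satisfies these conditions. Hence
\begin{equation}\label{eq:log}
u_{G_j}\big(h+a(q-h)\big)-u_{G_j}(q)\le r^*_{G_j}\ln(1/a)\qquad(0<a\le1).
\end{equation}

The next lemma is the main step. It bounds the payoff of an arbitrary monotone contract by the incentives along a single history, the one on which all outputs so far are zero.

\begin{lemma}\label{lem:upper}
Let $G=G_1\otimes\dots\otimes G_n$, and suppose a monotone claim $\pi$ has $V_G(\pi)\ge R>0$. With $d=24R/5$,
\[
\sum_{j=1}^n\ \max_{k\in K_j(d)}\sigma_{G_j}(k)\ge\frac d6 .
\]
\end{lemma}

\begin{proof}
We normalize the claim, decompose the agent's value by period, and compare the pieces at three scales. For $0\le j\le n$, let $\pi^{[j]}(y)=\pi(0,\dots,0,y_{j+1},\dots,y_n)$. This is again a monotone claim.

\paragraph{Claim 1: We may assume $V_G(\pi^{[j]}/6)<R$ for all $j$.}
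Among the pairs $(\ell,i)$ of nonnegative integers with $i\le n$ and $V_G(6^{-\ell}\pi^{[i]})\ge R$, choose one with the largest $\ell$. It exists because $(0,0)$ qualifies and $\pi$ is bounded. Replace $\pi$ by $6^{-\ell}\pi^{[i]}$. The claim follows from $(\pi^{[i]})^{[j]}=\pi^{[\max(i,j)]}$.

\medskip
Fix a type $t$. For $\lambda\in[0,1]$ and $x\in Y_j$, define
\[
W_j^\lambda(x)=\max\ \E\Big[\sum_{i>j}(y_i-c_i)-\lambda\pi(0,\dots,0,x,y_{j+1},\dots,y_n)\Big],
\]
where the maximum is over strategies for periods $j+1,\dots,n$. Let $q_j^\lambda(x)=W_j^\lambda(0)-W_j^\lambda(x)$. Since $\lambda\pi$ is monotone, $q_j^\lambda\in Q_j$. These functions depend on $t$ only through $A_{j+1},\dots,A_n$.

\paragraph{Claim 2: $\ d/6\le\sum_j\E\big[u_{G_j}(q_j^{1/5})-u_{G_j}(q_j^1)\big]$.}
Put $W_0^\lambda(0)=U_t(\lambda\pi)$, and note $W_n^\lambda(0)=0$. The agent sees $y_j$ before his next action, so Bellman's equation gives
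\[
W_{j-1}^\lambda(0)=\max_{(F,c)\in A_j}\E_{x\sim F}\big[x-c+W_j^\lambda(x)\big]=W_j^\lambda(0)+u_{A_j}(q_j^\lambda).
\]
Thus $U_t(\lambda\pi)=\sum_ju_{A_j}(q_j^\lambda)$. By \eqref{eq:sub}, $U_G(\pi/5)-U_G(\pi)\ge4R/5=d/6$. The claim follows because $A_j$ is independent of $q_j^\lambda$.

\paragraph{Claim 3: $\ q_j^1\le25q_j^{1/5}+Z_j$, where $Z_j\ge0$ does not depend on $x$ and $\E[Z_j]\le d$.}
Let $Z_j=24\big(W_j^{1/6}(0)-W_j^{1/5}(0)\big)$. The function $\lambda\mapsto W_j^\lambda(x)$ is convex and nonincreasing, so $Z_j\ge0$. Since $\frac15=\frac1{25}\cdot1+\frac{24}{25}\cdot\frac16$ and $q_j^{1/6}\ge0$,
\[
25W_j^{1/5}(x)\le W_j^1(x)+24W_j^{1/6}(x)\le W_j^1(x)+24W_j^{1/6}(0).
\]
Rearranging,
\[
q_j^1(x)\le25q_j^{1/5}(x)+Z_j+W_j^1(0)-W_j^{1/5}(0)\le25q_j^{1/5}(x)+Z_j .
\]
Next, $U_t(\lambda\pi^{[j]})=\sum_{i\le j}u_{A_i}(0)+W_j^\lambda(0)$. Applying \eqref{eq:sub} to $\pi^{[j]}/6$ with factor $6/5$ gives $Z_j\le\frac{24}5V_t(\pi^{[j]}/6)$. By Claim 1, $\E[Z_j]\le d$.

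\paragraph{Claim 4: The $j$th term in Claim 2 is at most $\max_{k\in K_j(d)}\sigma_{G_j}(k)$.}
Let $h=(q_j^1-Z_j)^+\in Q_j$. Claim 3 gives $h/25\le q_j^{1/5}$. Let $a=\min\{1,d/Z_j\}$, with $a=1$ if $Z_j=0$, and let $q=h+a(q_j^1-h)\in Q_j$. Since $0\le q_j^1-h\le Z_j$, we have $h\le q\le h+d$. By \eqref{eq:log} and $\ln x\le x/e$,
\[
u_{G_j}(q_j^{1/5})-u_{G_j}(q_j^1)\le u_{G_j}(h/25)-u_{G_j}(q)+\frac{r^*_{G_j}}e\cdot\frac{Z_j}d .
\]
Take expectations and use $\E[Z_j]\le d$. The result is at most the expected score of $(h,q,p)\in K_j(d)$, where $p$ attains $r^*_{G_j}$.

\medskip
Claims 2 and 4 prove the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
If $d>0$ and $\sum_jI_j(d)\ge d/6$, then $z(\Wd)\ge\frac17\cdot\frac{5d}{24}$.
\end{lemma}

\begin{proof}
We use the minimax theorem of \citet{Fan} in the following form. If $X$ is compact, Hausdorff and convex, $X'$ is convex, and $f:X\times X'\to\mathbb{R}$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_{X'}f=\inf_{X'}\max_Xf$. With $X=\Delta(K_j(d))$ and $X'=\conv\G_j$, it yields a distribution $\nu_j$ on $K_j(d)$ whose expected score is at least $I_j(d)$ under every $G_j\in\conv\G_j$.

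Draw $(h_j,q_j,p_j)\sim\nu_j$ independently across periods. For $\lambda\in[1/25,1]$, let
\[
\pi_\lambda(y)=\min\Big\{|y|,\ \lambda d+\lambda\sum_jh_j(y_j)\Big\}.
\]
This is the claim of the deductible contract with $w_j(x)=x-\lambda h_j(x)$ and $D=\lambda d$. Put $\Lambda=\ln25+1/e$. With probability $(\ln25)/\Lambda$, the principal offers $\pi_\lambda$, where $\lambda$ has density $1/(\lambda\ln25)$. Otherwise she offers the additive claim $\sum_jp_j(y_j)$.

Fix the type and the triples, and abbreviate $u_j=u_{A_j}$. Define
\[
\tau_j=u_j(h_j/25)-u_j(h_j)+\frac{r_{A_j}(p_j)}e,\qquad
\kappa_j=u_j(h_j)-u_j(q_j),\qquad
P_j=\prod_{i\le j}\Big(1-\frac{\kappa_i}d\Big).
\]
Then $\tau_j\ge0$ and $0\le\kappa_j\le d$, and $\tau_j+\kappa_j$ is the score in period $j$.

\paragraph{Claim 1: $\ U_t(\pi_1)\le\sum_ju_j(h_j)-d(1-P_n)$.}
Let $g_j=q_j-h_j$, which takes values in $[0,d]$. Since $|y|\ge\sum_jq_j(y_j)$,
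\[
\pi_1(y)-\sum_jh_j(y_j)\ \ge\ \min\Big\{d,\sum_jg_j(y_j)\Big\}\ \ge\ d-d\prod_j\Big(1-\frac{g_j(y_j)}d\Big).
\]
The agent's payoff is therefore at most $\sum_j(y_j-h_j(y_j)-c_j)-d+d\prod_j(1-g_j(y_j)/d)$. For $m\in[0,1]$, convexity of $u_j$ gives
\begin{align*}
\max_{(F,c)\in A_j}\E_{x\sim F}\Big[x-h_j(x)-c+md\Big(1-\frac{g_j(x)}d\Big)\Big]
&=md+u_j(h_j+mg_j)\\
&\le u_j(h_j)+md\Big(1-\frac{\kappa_j}d\Big).
\end{align*}
Apply this for $j=n,\dots,1$, with $m=\prod_{i<j}(1-g_i(y_i)/d)\prod_{i>j}(1-\kappa_i/d)$. The claim follows by backward induction.

\paragraph{Claim 2: Given the type and the triples, the principal earns at least $\big(\sum_j\tau_j+d(1-P_n)-d/25\big)/\Lambda$.}
By optimizing each period separately against $h_j/25$, the agent obtains $U_t(\pi_{1/25})\ge\sum_ju_j(h_j/25)-d/25$. The path $\pi_\lambda$ satisfies the conditions of Lemma~\ref{lem:scale}. With Claim 1,
\[
\int_{1/25}^1V_t(\pi_\lambda)\frac{\mathrm{d}\lambda}\lambda\ge\sum_j\big(u_j(h_j/25)-u_j(h_j)\big)+d(1-P_n)-\frac d{25}.
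\]
The additive claim earns $\sum_jr_{A_j}(p_j)$ and is offered with probability $1/(e\Lambda)$. Adding the two contributions proves the claim.

\paragraph{Claim 3: Under every $G\in\G$, $\ \E\big[\sum_j\tau_j+d(1-P_n)\big]\ge d(1-e^{-1/6})$.}
Let $L_j=\E[\sum_{i\le j}\tau_i+d(1-P_j)]$, a nondecreasing sequence with $L_0=0$. Given earlier technologies and triples, the expected score in period $j$ is at least $I_j(d)$, by Assumption~\ref{as:rect}. Since $0\le P_{j-1}\le1$,
\[
L_j-L_{j-1}=\E[\tau_j+P_{j-1}\kappa_j]\ge I_j(d)\,\E[P_{j-1}]\ge I_j(d)\Big(1-\frac{L_{j-1}}d\Big).
\]
Hence $(d-L_j)^+\le e^{-I_j(d)/d}(d-L_{j-1})^+$. Iterating proves the claim.

\medskip
The lottery thus guarantees $d(1-e^{-1/6}-1/25)/\Lambda>0.113\,d/3.59>5d/168$.
\end{proof}

\begin{corollary}\label{cor:affine}
The guarantee of Theorem~\ref{thm:main} holds for smaller families in the following cases.
\begin{enumerate}
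\item[(a)] If $\G$ is a single product prior, no lottery is needed.
\item[(b)] If, in addition, all periods have the same output set and prior, it suffices to use contracts $(\sum_x\theta_xN_x-D)^+$, where $N_x$ counts the periods with output $x$. For binary output these are the contracts $(\theta|y|-D)^+$.
\item[(c)] Suppose each $\G_j$ is closed under replacing every output distribution by the one on $\{0,\max Y_j\}$ with the same mean. Then lotteries over contracts $(\sum_j\theta_jy_j-D)^+$ suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), some contract in the lottery earns at least the average. For (b), take every $\nu_j$ to be the point mass on the same maximizing triple.

For (c), let $G_j^\flat$ be the image of $G_j$ under the replacement. For $k\in K_j(d)$, let $k^\flat\in K_j(d)$ be the triple of linear functions that agrees with $k$ at $\max Y_j$. Then $\sigma_{G_j^\flat}(k)=\sigma_{G_j}(k^\flat)$. Restricting $K_j(d)$ to linear triples therefore leaves $I_j(d)$ unchanged, and $\nu_j$ can be supported on them.
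\end{proof}

\section{Quantifying the Roles of the Deductible, Adjustability, and Dismissal}

\subsection{Contracts without a Deductible}

Additive contracts treat the relationship as a sequence of unrelated ones. We determine the order of the resulting loss. Our examples use an equal-revenue technology $A^H$, for $H\ge1$. Output is $0$ or $H$, and the agent can choose any success probability $x\in[0,1]$ at cost $Hx-S(x)$. The surplus $S(x)$ equals $Hx$ for $x\le1/H$ and $1+\ln(Hx)$ otherwise.

If the principal keeps $b$ per success, an optimal $x>0$ satisfies $bx\le xS'(x)\le1$. So a one-period claim earns at most $1$, although the first-best surplus is $1+\ln H$.

\begin{proposition}\label{prop:log}
Under Assumptions 1--4, $z(\Wa)\ge z(\Wm)/(6+2\ln n)$. For every $n$, there is an instance with a known type in which $z(\Wa)\le6\,z(\Wd)/(1+\ln n)$.
\end{proposition}

\begin{proof}
Assume $z^*>0$ and let $d=24z^*/5$. Given $(h,q,p)\in K_j(d)$, put $h'=h+(q-h)/n$. Then $u_{G_j}(h/25)\le u_{G_j}(h'/25)+d/(25n)$. By \eqref{eq:log},
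\[
u_{G_j}(h'/25)-u_{G_j}(h')\le r^*_{G_j}\ln25,\qquad u_{G_j}(h')-u_{G_j}(q)\le r^*_{G_j}\ln n .
\]
So every score is at most $d/(25n)+(\Lambda+\ln n)r^*_{G_j}$. Lemma~\ref{lem:upper} gives
\[
\sum_j\ \inf_{G_j\in\conv\G_j}r^*_{G_j}\ \ge\ \frac{d/6-d/25}{\Lambda+\ln n}\ =\ \frac{0.608\,z^*}{\Lambda+\ln n}\ \ge\ \frac{z^*}{6+2\ln n}.
\]
By the minimax theorem, applied in each period, a lottery over additive contracts guarantees the left-hand side.

For the second statement, use $A^H$ with $H=n$ in every period. Then $z(\Wa)\le n$. Let $d=6n(1+\ln n)$. The triple $(0,\mathrm{id},0)$ lies in $K_j(d)$ and has score $1+\ln n$. Lemma~\ref{lem:lower} gives $z(\Wd)\ge\frac5{28}n(1+\ln n)$.
\end{proof}

\subsection{Agents Who Cannot Adjust}

Lemma~\ref{lem:upper} uses the agent's ability to react to output. The theorem is false without it.

\begin{proposition}\label{prop:static}
Suppose the agent must choose all actions before seeing any output. For every integer $m\ge2$, there is an instance with two periods, binary output, and an i.i.d.\ prior in which $z(\Wm)\ge1/4$ and $z(\Wd)\le11/m$.
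\end{proposition}

\begin{proof}
Let $N=m^2$ and $Y_j=\{0,M\}$. A technology is generated by independent uniform draws $\xi_1,\dots,\xi_N$ from $\{0,\dots,m-1\}$. Besides the null action, it has actions $i=1,\dots,N$. Action $i$ has success probability $x_i=\eta\,4^{2mi+\xi_i}$ and cost $Mx_i-i$, so its surplus is $i$. Choose $\eta>0$ so that always $x_i\le1/2$. Put $\gamma=\frac12\eta^{-2}4^{-2m(N+1)}$, and choose $M\ge\gamma$ so that all costs are nonnegative. Primes refer to the second period.

Consider the monotone claim that equals $\gamma$ after two successes and $0$ otherwise. Under actions $(i,k)$, its expectation is $\frac12\,4^{2m(i+k-N-1)+\xi_i+\xi'_k}$. With probability $1-(1-1/N)^N\ge1/2$, some $i$ has $\xi_i=\xi'_{N+1-i}=0$. The agent can then obtain $N+1/2$. His optimal choice must therefore have $i+k\ge N+1$, and the principal earns at least $1/2$. Thus $z(\Wm)\ge1/4$.

Now take a deductible contract, and let $b=\pi(M,0)$ and $b'=\pi(0,M)$. Then $\max\{b,b'\}\le\pi(M,M)\le b+b'$. If the agent chooses success probabilities $x$ and $x'$, the principal earns at most $bx+b'x'$. The expected claim has slope at least $(1-x')b\ge b/2$ in $x$. Moving from action $i$ to action $i-1$, or to the null action if $i=1$, loses surplus $1$ and at least halves $x$. Optimality therefore requires $bx\le4$.

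Each number $\eta4^\ell$ is an available success probability with probability at most $1/m$. Summing over the integers $\ell$ with $b\eta4^\ell\le4$ gives $\E[bx]\le16/(3m)$. The same bound holds for $\E[b'x']$.
\end{proof}

\subsection{Contracts with Dismissal}\label{sec:dismissal}

In this subsection the prior is a known product $G_1\otimes\dots\otimes G_n$, and the agent learns $A_j$ only in period $j$. This includes pure moral hazard, where all technologies are known. A \emph{general contract} may draw a public signal with finitely many values before each period, with a law that depends on the public history. It pays any nonnegative function of the final public history. In particular, it can dismiss the agent at random, by ignoring all later output.

Let $C_j\ge0$ be the agent's continuation value after period $j$, that is, his expected final payment less future costs. By independence, it depends only on the public history. Ties can be broken by backward induction, so that actions depend only on the public history and the current technology. Given the history up to and including the signal of period $j$, write
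\[
C_j=m_j+v_j(y_j),\qquad m_j\ge0,\qquad\min_{x\in Y_j}v_j(x)=0 .
\]
We call $v_j$ the \emph{incentive pay} of period $j$. Let $\phi_j$ be the conditional expectation of $y_j-v_j(y_j)$ given that history.

\begin{definition}
A general contract is \emph{self-financing} if $\phi_j\ge0$ almost surely for every $j$.
\end{definition}

This requires no monotonicity. It holds whenever the agent cannot gain by discarding or topping up the current period's output, since then $0\le v_j(x)\le x$. In particular, it holds for all monotone contracts.

For a wage schedule $v\ge0$, the agent's one-period rent is
\[
\rho_j(v)=\E_{A\sim G_j}\max_{(F,c)\in A}\big(\E_F[v]-c\big).
\]
Let $s_j=\rho_j(\mathrm{id})$ be the expected first-best surplus. As $\alpha$ runs over $[0,1]$, the rent $\rho_j(\alpha\,\mathrm{id})$ moves continuously from $0$ to $s_j$.

\begin{definition}
An \emph{account contract} labels each period in advance as a wage period or a lease period. It keeps a balance $b$, initially $0$. In a wage period, a schedule $v_j\ge0$ fixed in advance adds $v_j(y_j)$ to the balance. In a lease period, the fee $f=\min\{b,s_j\}$ is deducted, and the agent receives a share $\alpha\in[0,1]$ of that period's output, where $\rho_j(\alpha\,\mathrm{id})=f$. At the end he is paid the balance and his shares.
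\end{definition}

\begin{theorem}\label{thm:account}
Suppose Assumptions 1--3 hold, the prior is a known product, and technologies are learned period by period.
\begin{enumerate}
\item[(a)] For every self-financing contract, some account contract earns at least $1/6$ of its payoff.
\item[(b)] Suppose also that output is binary, and that in every technology some action with the highest success probability maximizes surplus. Then the same holds for every general contract.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a self-financing contract. Abbreviate $\rho_j=\rho_j(v_j)$, and let $\widetilde C_j=m_j+\rho_j$ be the agent's value just after the signal of period $j$. Its conditional mean before the signal is $C_{j-1}$. The period's conditional expected surplus is $\rho_j+\phi_j\le s_j$, so
\begin{equation}\label{eq:rent}
0\le\rho_j\le\min\{\widetilde C_j,s_j\}.
\end{equation}
We track the part $B_j$ of $C_j$ that comes from past incentive pay. Let $B_0=0$ and
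\[
\beta_j=B_{j-1}/C_{j-1},\qquad B_j=\beta_jm_j+v_j(y_j),
\]
with $0/0=0$. By induction, $0\le B_j\le C_j$ and $\beta_j\in[0,1]$.

\paragraph{Claim 1: The contract earns at most $\E\sum_j\phi_j+\E\sum_j\beta_j\rho_j$.}
We have $\E[C_j]=\E[C_{j-1}-\rho_j+v_j(y_j)]$, and $C_n$ is the final payment. So the principal earns $\E\sum_j(\phi_j+\rho_j)-C_0$. Also $C_j-B_j=(1-\beta_j)(\widetilde C_j-\rho_j)$, which gives
\[
\E[C_j-B_j]=\E[C_{j-1}-B_{j-1}]-\E[(1-\beta_j)\rho_j].
\]
Summing over $j$ shows $\E\sum_j(1-\beta_j)\rho_j\le C_0$, and the claim follows.

\medskip
Now draw an account contract, independently across periods. With probability $1/2$, period $j$ is a lease period. Otherwise, sample a public history of the given contract up to the signal of period $j$, and use its schedule $v_j$ as the wage. Let $X_j$ have the unconditional law of $v_j(y_j)$ under the given contract. Define $\Psi_n=0$ and, for $b\ge0$,
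\begin{equation}\label{eq:psi}
\Psi_{j-1}(b)=\tfrac12\Big[\min\{b,s_j\}+\Psi_j\big((b-s_j)^+\big)\Big]+\tfrac12\E\,\Psi_j(b+X_j).
\end{equation}
By backward induction, each $\Psi_j$ is nondecreasing, concave, and 1-Lipschitz.

\paragraph{Claim 2: The random account contract earns at least $\frac12\E\sum_j\phi_j+\Psi_0(0)$.}
Each lease returns exactly its fee in expected rent. By backward induction, the agent's continuation value is therefore his balance, plus his past shares, plus the rents of future wage periods. So he optimizes each period separately. In a wage period, it is optimal for him to act as he does at the sampled history. Under this strategy, the deposits are independent with the laws of the $X_j$, and expected total fees are $\Psi_0(0)$. The principal receives the fees, output less wages in wage periods, and a nonnegative share in lease periods. Favorable tie-breaking can only add to this.

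\paragraph{Claim 3: $\ \E\sum_j\beta_j\rho_j\le6\Psi_0(0)$.}
Let $a_j=\E\,\Psi_j(X_j)-\Psi_j(0)$. Setting $b=0$ in \eqref{eq:psi} and summing gives $\sum_ja_j=2\Psi_0(0)$. Since $\Psi_j$ is nondecreasing and 1-Lipschitz, \eqref{eq:psi} also gives
\[
\Psi_{j-1}(b)\ge f/2+\Psi_j(b-f)\qquad\text{for }0\le f\le\min\{b,s_j\}.
\]
By \eqref{eq:rent}, we may take $b=\beta_j\widetilde C_j$ and $f=\beta_j\rho_j$. Hence
\begin{align*}
\E\,\Psi_{j-1}(B_{j-1})\ \ge\ \E\,\Psi_{j-1}(\beta_j\widetilde C_j)
&\ \ge\ \tfrac12\E[\beta_j\rho_j]+\E\,\Psi_j(\beta_jm_j)\\
&\ \ge\ \tfrac12\E[\beta_j\rho_j]+\E\,\Psi_j(B_j)-a_j .
\end{align*}
The first step is Jensen's inequality. The last uses $\Psi_j(b+x)-\Psi_j(b)\le\Psi_j(x)-\Psi_j(0)$, which follows from concavity. Summing over $j$ gives $\frac12\E\sum_j\beta_j\rho_j\le3\Psi_0(0)$.

\medskip
Since $\phi_j\ge0$, Claims 1--3 show that the random account contract earns at least $1/6$ of the given payoff. So does one of its realizations. This proves (a).

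For (b), we show that every general contract can be replaced by one with $0\le v_j(x)\le x$ at all histories, the same agent value, and no smaller principal payoff. We use induction on the number of periods. Condition on the first signal, and let the first output be $0$ or $M$. By induction, the continuation contracts $\Gamma_0$ after failure and $\Gamma_1$ after success may be assumed to have the property. Let $b$ be the agent's value of $\Gamma_1$ less his value of $\Gamma_0$. If $0\le b\le M$, no change is needed.

If $b<0$, every type chooses zero success probability at zero cost. We use $\Gamma_0$ after both outputs, and that choice remains optimal.

If $b>M$, every type chooses a surplus-maximizing action with the highest success probability. Let $\bar x$ be the average of these probabilities. We use $\Gamma_1$ with probability $\bar x(1-M/b)$ after failure and with probability $\bar x(1-M/b)+M/b$ after success, and $\Gamma_0$ otherwise. A success is now worth $M$ to the agent, so the same actions remain optimal. The overall probability of $\Gamma_1$ is still $\bar x$, so those actions give both parties their original payoffs. The lottery is merged into the next public signal or, after the last period, replaced by its expected payment.
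\end{proof}

The two benchmarks can be far apart. Use the known technology $A^H$ in two periods. By Proposition~\ref{prop:log}, monotone contracts earn at most $2(6+2\ln2)<15$. An account contract can pay the wage $v_1(x)=x$, which induces a sure success, and then lease the second period for $1+\ln H$. As $H$ grows, monotone contracts earn a vanishing fraction of this payoff, and hence of the first best.

\section{The Landscape of Simple Contracts in Repeated Agency}

\subsection{Summary of the Ratios}

Table~\ref{tab:land} collects the worst-case ratios between the payoff of a family and that of a benchmark.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Setting & Family & Benchmark & Ratio & Reference\\
\midrule
Rectangular ambiguity & Deductible & Monotone & $\ge1/7$ & Thm.~\ref{thm:main}\\
Rectangular ambiguity & Additive & Monotone & $\Theta(1/\log n)$ & Prop.~\ref{prop:log}\\
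I.i.d.\ prior, no adjustment, $n=2$ & Deductible & Monotone & $0$ & Prop.~\ref{prop:static}\\
Known type, $n=2$ & Monotone & Account & $0$ & Sec.~\ref{sec:dismissal}\\
Product prior, types learned over time & Account & Self-financing & $\ge1/6$ & Thm.~\ref{thm:account}(a)\\
Same, binary, efficient top action & Account & General & $\ge1/6$ & Thm.~\ref{thm:account}(b)\\
\bottomrule
\end{tabular}
\caption{Worst-case ratios. An entry of $0$ is an infimum over instances.}\label{tab:land}
\end{table}

\subsection{Reinterpretations of Earlier Results}

\paragraph{Aggregation in \citet{HM}} Those authors attribute linearity partly to the richness of the agent's strategies. Corollary~\ref{cor:affine}(b) shows that their functional form, floored at zero, remains within a constant factor of the best monotone contract for a risk-neutral agent with limited liability and private i.i.d.\ technologies. Proposition~\ref{prop:static} supports their explanation, since removing the agent's ability to adjust removes the guarantee.

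\paragraph{Bundling in \citet{BILW}} Let period $j$ offer only the null action and a sure output $M$ at cost $M-\omega_j$, with independent $\omega_j\in[0,M/n)$. The agent is then an additive buyer with values $\omega_j$. A claim is a price list for bundles, and a deductible contract is an entry fee with item prices. Theorem~\ref{thm:main} gives a constant approximation to deterministic mechanisms. Their result is stronger in this special case, as it also covers menus of lotteries. Ours allows each item to be an arbitrary hidden-action problem with its own ambiguity set.

\section{Conclusion}

Under rectangular ambiguity, one deductible captures a constant fraction of what any monotone form of history dependence can earn. In the Bayesian model of Section~\ref{sec:dismissal}, one account does the same for self-financing contracts.

\subsection{Connecting the Literatures}

\citet{Zhang} proposed studying simple contracts alongside simple decision rules in dynamic robust optimization. Theorem~\ref{thm:main} combines rectangular ambiguity and stagewise minimax from that literature with scaling arguments from mechanism design. Because its constant is the same for a prior and for a worst case, the guarantee does not depend on the principal being pessimistic.

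\subsection{Future Research}

We do not know the best constants in either theorem. We have not proved Theorem~\ref{thm:account} for all general contracts with arbitrary output sets, or under ambiguity, where the fair lease fee is unknown to the principal. Menus, and persistent types outside Assumption~\ref{as:rect}, also remain open.

\end{document}
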